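# On an integral identity for the free-boundary of irreversible investment problems with symmetric, multi-factor shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon irreversible investment when the shock is a Markov process that is symmetric (time-reversible) with respect to a measure $m$. The dimension is arbitrary, and profits need not be monotone in the shock. For elliptic diffusions with smooth coefficients and square-integrable marginal profits, we compute in closed form the $L^2(m)$ norm of the irreversibility premium, the function that locates the free-boundary. For any symmetric shock, a Cobb–Douglas profit with capital elasticity $\beta$ and zero initial capacity, we give the $m$-integral of the value function explicitly, up to a factor between $1$ and $\beta^{\beta/(1-\beta)}/(1-\beta)$. Both constants are sharp, and the formula is exact for $\beta=1/2$. When in addition $m$ is a probability and profits are square integrable, an increase of volatility that preserves $m$ never raises the mean value or the mean investment if $\beta\le1/2$. It can raise both for every $\beta>1/2$. As an application, we obtain closed formulas for $\beta=1/2$ and driftless demand with independent, stationary Heston volatility.

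*MSC:* 93E20, 60G40, 60J46, 91B70.

*Keywords:* irreversible investment, free-boundary, base capacity, Gittins index, symmetric Markov process, Dirichlet form.

## 1. Introduction

This paper gives exact formulas for irreversible investment problems

$$
\sup_\nu\ \mathbb E_x\Big\{\int_0^\infty e^{-rt}\pi(X_t,y+\nu_t)\,dt-\lambda\int_0^\infty e^{-rt}\,d\nu_t\Big\}\tag{1.1}
$$

in which the shock $X$ may have any number of factors. Here $\pi(x,\cdot)$ is concave, $\nu$ is cumulative investment and $\lambda$ is the price of capital. The structural hypothesis is that $X$ is symmetric with respect to a measure $m$. Every regular one-dimensional diffusion has this property, and so does every vector of independent ones.

Let $\Gamma(x,c)$ be the highest user cost $r\lambda$ at which a firm in state $x$ is willing to install its $c$th unit at once. The free-boundary of (1.1) is then $b(x)=\sup\{c:\Gamma(x,c)\ge r\lambda\}$. A firm that could resell its capital would use the marginal profit $\pi_c$ in place of $\Gamma$, so $\pi_c-\Gamma$ is the *irreversibility premium*. Let $T$ be an independent exponential time of rate $r$. For symmetric elliptic diffusions with smooth coefficients in any dimension, and for $\pi_c(\cdot,c)\in L^2(m)$, we prove (Theorem 3.7) that

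$$
\int\big(\pi_c(x,c)-\Gamma(x,c)\big)^2m(dx)=\frac12\,\mathbb E_m\big\{\big(\pi_c(X_T,c)-\pi_c(X_0,c)\big)^2\big\}.\tag{1.2}
$$

The left-hand side comes from a multi-dimensional free-boundary problem. The right-hand side involves only the uncontrolled shock at two dates.

The value function $V$ obeys a formula of the same kind, and here jumps are allowed. Take $\pi(x,c)=F(x)c^\beta/\beta$, $\lambda=1$ and $y=0$. If $\beta=1/2$, then

$$
\int V\,dm=\frac1r\int_0^\infty e^{-rt}\,\mathbb E_m\{F(X_0)F(X_t)\}\,dt .\tag{1.3}
$$

For every other $\beta$, an explicit formula holds up to a sharp factor that depends on $\beta$ alone (Theorem 4.2). For $\beta\le2/3$ this factor lies between $5/6$ and $4/3$.

We then determine the sign of the effect of volatility, when $m$ is a probability that is held fixed and $F\in L^2(m)$ (Theorem 4.4). If $\beta\le1/2$, more volatility never raises the mean value or the mean investment. If $\beta>1/2$, added volatility that leaves present values unchanged never lowers them, and it can strictly raise them. The same theorem compares a multi-factor diffusion with the one-factor diffusion fitted to its present value, provided the latter is regular. The one-factor model has the exact mean value if $\beta=1/2$, gives a lower bound if $\beta<1/2$, and gives an upper bound if $\beta>1/2$ (Corollary 4.5).

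The reduction of (1.1) to a family of stopping problems is classical; see Baldursson and Karatzas [2]. Riedel and Su [28] wrote the optimal capacity as the running supremum of a base capacity, using the representation theorem of Bank and El Karoui [3]. For one-dimensional diffusions and $\pi_c$ nondecreasing in $x$, Ferrari [16] identified the base capacity with $b(X)$. He then derived an integral equation for $b$ from the joint law of $X_T$ and its running maximum, due to Csáki, Földes and Salminen [10]. When the endpoints are inaccessible, his equation amounts to

$$
\Gamma(x,c)=\frac{\int_{z\le x}\pi_c(z,c)\,\psi_r(z)\,m(dz)}{\int_{z\le x}\psi_r(z)\,m(dz)},\tag{1.4}
$$

where $\psi_r$ is the increasing $r$-harmonic function. This is also the Gittins index formula of Karatzas [23], with the direction of the optimization reversed. Ferrari and Salminen [17] treated real-valued Lévy shocks. With several factors, the available results describe the boundary through nonlinear integral equations or establish its regularity [8, 11, 12, 13]; see also [22] for partially reversible investment. We know of no earlier formula like (1.2) or (1.3) for a general class of multi-factor shocks. The sign of the relation between uncertainty and investment is an old question, whose answer depends on the model even for a single factor [1, 6].

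Our starting point is a feature of the law used in [16]. Integrated against the speed measure, it is symmetric in $X_0$ and $X_T$. This symmetry does not need an ordered state space, and it lets us read the first-order condition backward in time.

Several ideas from analysis are related. In dimension one, the formal limit $r\to0$ of (1.2) is the classical $L^2$ identity for Hardy's averaging operator (cf. [5]). Theorem 3.5 can be viewed as an equality version of Maz'ya's capacitary inequality [25], and it is akin to the Hadamard decomposition of Green's function used in [21]. Formula (3.10) is a discounted form of the conservation of mass in partial balayage [19]. The use of Dirichlet forms in optimal stopping goes back to Nagai [26], and our ordering of shocks is the Dirichlet form version of Peskun's order [27].

Our formulas are integrals over the initial state, and they do not give $b$ pointwise. Symmetry cannot be dropped from them (Remark 3.9).

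Section 2 sets up the problem. Section 3 solves it and proves (1.2). Section 4 treats Cobb–Douglas profits and the effect of uncertainty. Section 5 contains examples.

## 2. The optimal investment problem

Let $X$ be a Borel right process with infinite lifetime on a Polish space $\mathcal X$, with its usual filtration $(\mathcal F_t)$. Any right-continuous Markov process whose semigroup preserves bounded continuous functions qualifies. Such a process is strong Markov. For Borel $h\ge0$, the potential
$$R_\alpha h(x)=\mathbb E_x\int_0^\infty e^{-\alpha t}h(X_t)\,dt$$
is Borel and a.s. right-continuous along the paths.

Fix $r>0$, let $T$ be an exponential time of rate $r$ independent of $X$, and put
$$Uh(x):=rR_rh(x)=\mathbb E_x\{h(X_T)\}.$$
Stopping times may be infinite, and terms with a factor $e^{-r\tau}$ vanish on $\{\tau=\infty\}$.

**Assumption 2.1.** There is a $\sigma$-finite measure $m$ such that, under $\mathbb P_m=\int\mathbb P_x\,m(dx)$, the pairs $(X_0,X_t)$ and $(X_t,X_0)$ have the same law for every $t$.

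We write $\langle g,h\rangle=\int gh\,dm$. Under Assumption 2.1, the measure $m$ is invariant and $\alpha R_\alpha$ is a symmetric kernel that contracts every $L^q(m)$. The finite-dimensional laws of $\mathbb P_m$ are unchanged by time reversal. Further examples are gradient diffusions, chains in detailed balance, symmetric Lévy processes, and independent products of these.

Let $\mathcal B$ be the class of Borel functions $F:\mathcal X\to[0,\infty)$ with $UF<\infty$ everywhere.

**Assumption 2.2.** The function $\pi(x,\cdot)$ is continuous, nondecreasing and concave on $[0,\infty)$, and differentiable on $(0,\infty)$. Moreover, $\pi_c(\cdot,c)\in\mathcal B$ for every $c>0$.

Both assumptions are in force throughout. An investment plan is an adapted, nondecreasing, left-continuous process $\nu$ with $\nu_0=0$. It is admissible if its expected discounted investment, $\mathbb E_x\int_0^\infty e^{-rt}d\nu_t=\mathbb E_x\{\nu_T\}$, is finite. We measure the value of (1.1) net of the profit from never investing:

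$$
V_\lambda(x,y):=\frac1r\sup_\nu\ \mathbb E_x\big\{\pi(X_T,y+\nu_T)-\pi(X_T,y)-r\lambda\nu_T\big\}\in[0,\infty].\tag{2.1}
$$

## 3. The optimal solution and the integral identity for the free-boundary

For $F\in\mathcal B$, define the index and its running supremum at time $T$ by

$$
\Gamma_F(x):=\inf_\tau\frac{\mathbb E_x\int_0^\tau e^{-rt}F(X_t)\,dt}{\mathbb E_x\int_0^\tau e^{-rt}\,dt},\qquad \Lambda_F:=\sup_{0\le t<T}\Gamma_F(X_t).\tag{3.1}
$$

The infimum is over stopping times for which the denominator is positive. We drop the subscript when $F$ is fixed. Clearly $0\le\Gamma\le UF$. For $k\ge0$, put

$$
w_k(x):=\sup_\tau\mathbb E_x\{k-F(X_T);\,T\le\tau\},\qquad \tau_k:=\inf\{t\ge0:\Gamma(X_t)\ge k\}.\tag{3.2}
$$

Then $0\le w_k\le k$ and $\{w_k=0\}=\{\Gamma\ge k\}$.

The next three statements are known in substance [2, 3, 14, 15]. We prove them because we assume no continuity of $F$.

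**Lemma 3.1.** *Let $F\in\mathcal B$ and $k\ge0$.*

1. *The function $w_k$ is Borel, $w_k(X)$ is a.s. right-continuous, and $\tau_k$ is optimal in (3.2). The times $\sigma_\varepsilon:=\inf\{t:w_k(X_t)<\varepsilon\}$ increase a.s. to $\tau_k$ as $\varepsilon\downarrow0$.*
2. *If $(F-k)^+\in L^q(m)$ for some $q\in(1,\infty)$, there is a nonnegative $g\in L^q(m)$ such that $w_k=U(k-F+g)$ and $gw_k=0$, $m$-a.e.*

*Proof.* Write $f=k-F$, $w=w_k$ and $G_t=\int_0^tre^{-rs}f(X_s)\,ds$. Then $w(x)=\sup_\tau\mathbb E_xG_\tau$, and $G$ is continuous on $[0,\infty]$ with $\sup_t|G_t|$ integrable.

The map $u\mapsto(R_{r+n}(rf+nu))^+$ is a contraction on bounded Borel functions. Its fixed point gives a Borel function $w^n$ with $w^n=R_{r+n}(rf+n(w^n)^+)$. Set $g_n=(n/r)(w^n)^-$. By the resolvent equation,

$$
w^n=U(f+g_n),\qquad 0\le g_n\le nR_{r+n}f^-.\tag{3.3}
$$

Hence $S^n_t:=G_t+e^{-rt}w^n(X_t)$ is a right-continuous supermartingale of class (D). It is a martingale up to $\zeta_n:=\inf\{t:w^n(X_t)\le0\}$. Stopping at $\zeta_n$ gives $w^n\le w$.

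The random variables
$$\eta_n:=\sup_{s\ge0}\int_s^\infty re^{-rt-n(t-s)}f^-(X_t)\,dt$$
decrease to $0$, a.s. and in $L^1(\mathbb P_x)$. By (3.3), $e^{-r\tau}(w^n)^-(X_\tau)\le\mathbb E_x\{\eta_n|\mathcal F_\tau\}$ for every $\tau$. Thus $w^n(x)\ge\mathbb E_xS^n_\tau\ge\mathbb E_xG_\tau-\mathbb E_x\eta_n$, and so
$$0\le w(x)-w^n(x)\le\mathbb E_x\eta_n .$$
In particular, $w$ is Borel.

For $j\ge n$, the Markov property and right-continuity give $|S^j_t-S^n_t|\le\mathbb E_x\{\eta_n|\mathcal F_t\}$ for all $t$, a.s. By Doob's inequality, $S^n$ converges a.s. uniformly to $S_t:=G_t+e^{-rt}w(X_t)$. It also converges in $L^1$, uniformly over stopping times. Hence $S$ is a right-continuous supermartingale.

For fixed $t$ and $\varepsilon$, uniform convergence shows that a.s. $\zeta_n\ge\sigma_\varepsilon\wedge t$ for large $n$. Letting $n\to\infty$ in $\mathbb E_xS^n_{\zeta_n\wedge\sigma_\varepsilon\wedge t}=w^n(x)$ gives $\mathbb E_xS_{\sigma_\varepsilon\wedge t}=w(x)$. Letting $t\to\infty$ gives $\mathbb E_xG_{\sigma_\varepsilon}\ge w(x)-\varepsilon$. So $\sigma:=\lim_{\varepsilon\downarrow0}\sigma_\varepsilon$ is optimal, and $\sigma\le\tau_k$. Since $w(x)=\mathbb E_xG_\sigma\le\mathbb E_xS_\sigma\le w(x)$, we have $w(X_\sigma)=0$ on $\{\sigma<\infty\}$. Therefore $\sigma=\tau_k$.

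For part 2, (3.3) bounds $g_n$ in $L^q(m)$. Let $g\ge0$ be a weak limit point. Since $Ug_n=w^n-Uf$ converges pointwise, $w=U(f+g)$ a.e. If $B\subset\{w>0\}$ has finite measure, then
$$\int_Bg_n\,dm\le\|g_n\|_q\ m(B\cap\{w^n<0\})^{1-1/q}\to0 .$$
Hence $g=0$ a.e. on $\{w>0\}$. $\square$

**Proposition 3.2.** *For $F\in\mathcal B$, $x\in\mathcal X$ and $k\ge0$,*

$$
w_k(x)=\mathbb E_x(k-\Lambda)^+,\qquad \mathbb E_x\{F(X_T)\,|\,\Lambda\}=\Lambda,\qquad \mathbb E_x\Lambda=UF(x).\tag{3.4}
$$

*Moreover, $\max_\tau\mathbb E_x\{F(X_T)-k;\,\tau<T\}=\mathbb E_x(\Lambda-k)^+$, and $\tau_k$ attains the maximum.*

*Proof.* By definition,

$$
\{\Lambda<k\}\subset\{T\le\tau_k\}\subset\{\Lambda\le k\}.\tag{3.5}
$$

Because $\tau_k$ is optimal, $\mathbb P_x(T\le\tau_k)$ is a subgradient at $k$ of the convex function $k\mapsto w_k(x)$, which vanishes at $0$. Integrating and using (3.5) gives the first formula. As $w_k\ge k-UF$, it follows that $\mathbb E_x(\Lambda\wedge k)\le UF(x)$, so $\Lambda$ is integrable.

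If $\mathbb P_x(\Lambda=k)=0$, the optimality of $\tau_k$ also gives $w_k(x)=\mathbb E_x\{k-F(X_T);\Lambda<k\}$. Hence $\mathbb E_x\{F(X_T)-\Lambda;\Lambda<k\}=0$ for all but countably many $k$. This proves the rest of (3.4). Finally, the maximum in the statement equals $UF(x)-k+w_k(x)=\mathbb E_x(\Lambda-k)^+$. $\square$

Write $\Gamma(\cdot,c)$ and $\Lambda_c$ for the objects (3.1) associated with $F=\pi_c(\cdot,c)$. Both are nonincreasing in $c$. The free-boundary is
$$b(x):=\sup\{c>0:\Gamma(x,c)\ge r\lambda\},\qquad\sup\varnothing:=0 .$$
Since $\{\Gamma\ge k\}=\{w_k=0\}$, this agrees with the definition in [16].

**Proposition 3.3.** *For all $x\in\mathcal X$, $y\ge0$ and $\lambda>0$,*

$$
V_\lambda(x,y)=\frac1r\int_y^\infty\mathbb E_x(\Lambda_c-r\lambda)^+\,dc .\tag{3.6}
$$

*The plan $\nu^*_t=(\sup_{s<t}b(X_s)-y)^+$ is optimal whenever it is admissible.*

*Proof.* For an admissible $\nu$, let $\tau^\nu(c)=\inf\{t:y+\nu_t>c\}$. By Fubini's theorem, the expectation in (2.1) equals
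$$\int_y^\infty\mathbb E_x\{\pi_c(X_T,c)-r\lambda;\ \tau^\nu(c)<T\}\,dc .$$
By Proposition 3.2 the integrand is at most $\mathbb E_x(\Lambda_c-r\lambda)^+$. This bound is attained by $\tau(c):=\inf\{t:\Gamma(X_t,c)\ge r\lambda\}$. The set $\{c>y:\tau(c)<t\}$ is an interval with left endpoint $y$ and length $\nu^*_t$. Hence the admissible plan $\nu^*\wedge n$ earns the part of (3.6) over $(y,y+n)$, and $\nu^*$ earns all of it if it is admissible. $\square$

We now use symmetry.

**Proposition 3.4.** *For $F\in\mathcal B$, the triples $(X_0,\Lambda,X_T)$ and $(X_T,\Lambda,X_0)$ have the same law under $\mathbb P_m$. Consequently, for every Borel $\phi\ge0$,*

$$
\mathbb E_m\{\Lambda\,\phi(\Lambda)\}=\mathbb E_m\{F(X_T)\phi(\Lambda)\}=\mathbb E_m\{F(X_0)\phi(\Lambda)\}.\tag{3.7}
$$

*Proof.* Let $g,h\ge0$ be bounded and $m$-integrable. The quantity
$$\mathbb E_m\Big\{g(X_0)h(X_t)\exp\Big(-n\int_0^t\mathbf 1_{\{w_k(X_s)<\varepsilon\}}\,ds\Big)\Big\}$$
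is symmetric in $g$ and $h$. To see this, expand the exponential and reverse the finite-dimensional laws. Because $w_k(X)$ is right-continuous, the exponential tends to $\mathbf 1_{\{t\le\sigma_\varepsilon\}}$ as $n\to\infty$.

Integrate against $re^{-rt}dt$ and let $\varepsilon\downarrow0$. By Lemma 3.1, $\mathbb E_m\{g(X_0)h(X_T);T\le\tau_k\}$ is symmetric in $g$ and $h$. By (3.5), the events $\{T\le\tau_j\}$ increase to $\{\Lambda<k\}$ as $j\uparrow k$. A monotone class argument gives the first claim, and (3.7) then follows from (3.4). $\square$

The first equality in (3.7) is the firm's first-order condition: given its capacity, it breaks even on average at the current state. The second says that it also breaks even at the *initial* state.

**Theorem 3.5.** *For every $F\in\mathcal B$,*

$$
\mathbb E_m\{\Lambda_F^2\}=\langle F,UF\rangle .\tag{3.8}
$$

*Hence, for every profit satisfying Assumption 2.2 and every $y\ge0$,*

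$$
\int_0^\infty\!\!\int V_\lambda(x,y)\,m(dx)\,d\lambda=\frac1{2r^2}\int_y^\infty\big\langle\pi_c(\cdot,c),U\pi_c(\cdot,c)\big\rangle\,dc .\tag{3.9}
$$

*Both identities hold in $[0,\infty]$.*

*Proof.* By (3.7) and (3.4),
$$\mathbb E_m\Lambda^2=\mathbb E_m\{F(X_0)\Lambda\}=\int F(x)\,\mathbb E_x\Lambda\ m(dx)=\langle F,UF\rangle .$$
For (3.9), integrate (3.6) and use $\int_0^\infty(\Lambda_c-r\lambda)^+d\lambda=\Lambda_c^2/(2r)$. $\square$

To pass from $\Lambda$ to the free-boundary itself, we need a local generator.

**Assumption 3.6.** The state space is an open subset of $\mathbb R^d$, and $m(dx)=\rho(x)\,dx$. The process $X$ is the nonexploding diffusion whose generator on $C_c^\infty(\mathcal X)$ is
$$\mathcal G=\frac1{2\rho}\operatorname{div}(\rho\,a\nabla\,\cdot\,).$$
Here $\rho>0$ is smooth, and $a$ is a smooth field of positive definite matrices.

**Theorem 3.7.** *Let Assumption 3.6 hold and let $F\in\mathcal B$. If $k>0$ and $(F-k)^+\in L^q(m)$ for some $q\in(1,\infty)$, then*

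$$
\mathbb E_m(\Lambda-k)^+=\int_{\{\Gamma\ge k\}}(F-k)\,dm .\tag{3.10}
$$

*If $F\in L^2(m)$, then $\Gamma\le F$ a.e. and*

$$
\int(F-\Gamma)^2\,dm=\langle F,F-UF\rangle=\frac12\,\mathbb E_m\big\{(F(X_T)-F(X_0))^2\big\}.\tag{3.11}
$$

*In particular, (1.2) holds for every $c$ with $\pi_c(\cdot,c)\in L^2(m)$.*

*Proof.* Take $g$ from Lemma 3.1 and put $h=k-F+g$, so that $w_k=Uh$ a.e. Both $|h|$ and $U|h|$ belong to $L^\infty+L^q(m)$. For $\varphi\in C_c^\infty$ we have $U(r\varphi-\mathcal G\varphi)=r\varphi$. By symmetry,
$$\langle w_k,r\varphi-\mathcal G\varphi\rangle=r\langle h,\varphi\rangle .$$
So $rw_k-\mathcal Gw_k=rh$ in the sense of distributions, and interior elliptic regularity gives $w_k\in W^{2,q}_{\rm loc}$.

The first and second derivatives of such a function vanish a.e. on its zero set. Hence $h=0$ a.e. on $\{w_k=0\}=\{\Gamma\ge k\}$. Off this set $g=0$ a.e. Therefore
$$g=(F-k)\mathbf 1_{\{\Gamma\ge k\}}\quad\text{a.e.}$$
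By (3.4), $\mathbb E_x(\Lambda-k)^+=w_k(x)-k+UF(x)=Ug(x)$ for a.e. $x$. Since $m$ is invariant, (3.10) follows.

Now let $F\in L^2(m)$, so that the above applies to every $k>0$. Since $g\ge0$, letting $k$ run through the rationals gives $\Gamma\le F$ a.e. Integrating (3.10) over $k\in(0,\infty)$ gives
$$\mathbb E_m\Lambda^2=\int(2F\Gamma-\Gamma^2)\,dm=\int F^2\,dm-\int(F-\Gamma)^2\,dm .$$
Comparison with (3.8) proves the first equality in (3.11). The second follows by expanding the square. $\square$

By (3.1), any stopping rule gives an upper bound for $\Gamma$. The identity tells us how good such a bound is, without knowledge of $\Gamma$.

**Corollary 3.8.** *Let Assumption 3.6 hold and let $F\in\mathcal B\cap L^2(m)$. If $\widetilde\Gamma$ is measurable and $\Gamma\le\widetilde\Gamma\le F$ a.e., then*
$$\int(\widetilde\Gamma-\Gamma)^2\,dm\le\langle F,F-UF\rangle-\int(F-\widetilde\Gamma)^2\,dm .$$
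*In particular, $\widetilde\Gamma$ satisfies the scalar equation (3.11) if and only if $\widetilde\Gamma=\Gamma$ a.e.*

*Proof.* We have $(F-\Gamma)^2\ge(F-\widetilde\Gamma)^2+(\widetilde\Gamma-\Gamma)^2$. Integrate and use (3.11). $\square$

**Remark 3.9.** (a) *Symmetry is necessary for (3.8).* Consider a finite chain with a strictly positive invariant probability $m$. Proposition 3.2 does not use symmetry, so it still applies. Put $u(i,j)=\mathbb P_i(X_T=j)/m(j)$. For $i\ne j$, take $F=\mathbf 1_i/m(i)+\varepsilon\mathbf 1_j/m(j)$.

Stopping at the first jump shows that $\Gamma\le F$, so $\Gamma=O(\varepsilon)$ off $i$. Since $\mathbb E_i\Lambda=UF(i)\ge u(i,i)$, for small $\varepsilon$ the maximum of $\Gamma$ is attained at $i$, and $\Gamma(i)=UF(i)=u(i,i)+\varepsilon u(i,j)$. Under $\mathbb P_m$, the chain visits $i$ before $T$ with probability $1/u(i,i)$. Thus
$$\mathbb E_m\Lambda^2-\langle F,UF\rangle=\varepsilon\big(u(i,j)-u(j,i)\big)+O(\varepsilon^2).$$
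So (3.8) holds for all $F$ only if the chain is symmetric.

(b) *Identity (3.11) can fail when there are jumps.* Let $X$ jump between $0$ and $4$ at rate $r/2$, let $m$ be uniform, and let $F(x)=x$. Then $UF=(1,3)$ and $\Gamma=(0,3)$. The two sides of (3.11) are $1/2$ and $2$.

## 4. Cobb–Douglas profits and the effect of uncertainty

From now on $\lambda=1$ and $y=0$, unless stated otherwise, and $V(x):=V_1(x,0)$. Let
$$\pi(x,c)=F(x)\frac{c^\beta}\beta,\qquad F\in\mathcal B,\qquad\beta\in(0,1),\qquad p:=\frac1{1-\beta}.$$
Then $\Gamma(x,c)=c^{\beta-1}\Gamma_F(x)$, and Proposition 3.3 gives

$$
b=\Big(\frac{\Gamma_F}r\Big)^p,\qquad V(x)=\frac{\mathbb E_x\nu^*_T}{p-1}=\frac{\mathbb E_x\Lambda^p}{(p-1)r^p}.\tag{4.1}
$$

So the value and the expected discounted investment are proportional.

### 4.1. Sharp bounds for the value

We first compute in which states investment takes place.

**Proposition 4.1.** *For $F\in\mathcal B$ and every Borel $g\ge0$,*

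$$
\mathbb E_m\int_0^\infty e^{-r\tau_k}g(X_{\tau_k})\,dk=\int gF\,dm .\tag{4.2}
$$

*Proof.* The two sides define measures $\mu_1(g)$ and $\mu_2(g)$. For $h\ge0$, the strong Markov property, (3.5), Proposition 3.4 and (3.4) give
$$\mu_1(Uh)=\mathbb E_m\{h(X_T)\Lambda\}=\mathbb E_m\{h(X_0)\Lambda\}=\langle h,UF\rangle=\mu_2(Uh).$$

It remains to recover the measures from their potentials. Choose a bounded $h_0>0$ with $\langle h_0,UF\rangle<\infty$. Then $u_0:=Uh_0$ is strictly positive and integrable for both $\mu_i$. Applying the resolvent equation to functions bounded by a multiple of $h_0$ shows that the measures $\mu_1R_{r+n}$ and $\mu_2R_{r+n}$ coincide. For bounded continuous $\varphi$, the functions $nR_{r+n}(\varphi u_0)$ converge pointwise to $\varphi u_0$ and are dominated by $\|\varphi\|_\infty u_0$. Hence $\mu_1(\varphi u_0)=\mu_2(\varphi u_0)$, and $\mu_1=\mu_2$. $\square$

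**Theorem 4.2.** *Define*
$$W:=\frac1{(p-1)r^p}\int F\,(UF)^{p-1}\,dm,\qquad K_\beta:=\frac{\beta^{\beta/(1-\beta)}}{1-\beta}=p\Big(\frac{p-1}p\Big)^{p-1}.$$
*Then, in $[0,\infty]$,*

$$
K_\beta W\le\int V\,dm\le W\quad\text{if }\beta\le\tfrac12,\qquad\quad W\le\int V\,dm\le K_\beta W\quad\text{if }\beta\ge\tfrac12 .\tag{4.3}
$$

*Since $K_{1/2}=1$, formula (1.3) holds. For every $\beta$ and $r$, both constants are best possible under Assumption 2.1.*

*Proof.* Put $N=\mathbb E_m\Lambda^p$ and $A=\int F(UF)^{p-1}dm$. By (4.1), we must compare $N$ with $A$. From (3.7) and (4.2),

$$
\mathbb E_m\{F(X_T)\Lambda^{p-1}\}=\mathbb E_m\{F(X_0)\Lambda^{p-1}\},\qquad \mathbb E_m\int_0^\infty e^{-r\tau_k}\big(UF(X_{\tau_k})\big)^{p-1}dk=A .\tag{4.4}
$$

By (3.4), the first identity says that $N=\int F(x)\,\mathbb E_x\Lambda^{p-1}\,m(dx)$. Since $\mathbb E_x\Lambda=UF(x)$, Jensen's inequality gives $N\ge A$ if $p\ge2$, and $N\le A$ if $p\le2$.

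For the other bound, consider the measure $Q=e^{-r\tau_k}k^{p-1}\,dk\,d\mathbb P_m$ and the function $Z=UF(X_{\tau_k})/k$. We have $Z\ge1$, because $UF\ge\Gamma\ge k$ at $X_{\tau_k}$. By (3.5), the strong Markov property and (4.4),
$$\int dQ=\frac Np,\qquad\int Z\,dQ=\frac{\mathbb E_m\{F(X_T)\Lambda^{p-1}\}}{p-1}=\frac N{p-1},\qquad\int Z^{p-1}\,dQ=A .$$
If $N=0$ or $N=\infty$, it follows that $A=N$. Otherwise, apply Jensen's inequality under the probability $pQ/N$. For $p\ge2$ it gives
$$A\ge\frac Np\Big(\frac p{p-1}\Big)^{p-1}=\frac N{K_\beta},$$
and for $p\le2$ it gives the reverse inequality. This proves (4.3).

For sharpness, fix $\delta>0$. Let $X$ be the Brownian motion with drift whose generator is
$$\frac r{\delta(p+\delta)}\,(u''-pu').$$
Then $m(dx)=e^{-px}dx$ and $\psi_r(x)=e^{(p+\delta)x}$. Under $\mathbb P_x$, the variable $\sup_{t<T}X_t-x$ is exponential with rate $p+\delta$.

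Take $F(x)=e^{x-\varepsilon|x|}$ with $\varepsilon>0$ small. This function is increasing and belongs to $L^p(m)$. By (1.4) (see [16], Theorem 3.11, or [17]),
$$\Gamma(x)=\int_0^\infty F(x-s)\,\delta e^{-\delta s}\,ds .$$
The ratio $F(x+s)/F(x)$ lies between $e^{s-\varepsilon|s|}$ and $e^{s+\varepsilon|s|}$. Hence, for $q\in\{1,p\}$ and uniformly in $x$,
$$\frac{\mathbb E_x\Lambda^q}{F(x)^q}\longrightarrow\Big(\frac\delta{1+\delta}\Big)^q\frac{p+\delta}{p+\delta-q}\qquad\text{as }\varepsilon\downarrow0 .$$
Since $UF(x)=\mathbb E_x\Lambda$, we obtain
$$\frac NA\longrightarrow\frac{p+\delta}{1+\delta}\Big(\frac{p+\delta-1}{p+\delta}\Big)^{p-1}.$$
This tends to $K_\beta$ as $\delta\downarrow0$, and to $1$ as $\delta\to\infty$. $\square$

For $\beta=1/2$, the substitution $C=r\sqrt\nu$ turns (2.1) into the quadratic monotone follower problem. For $F\in\mathcal B\cap L^2(m)$ the result becomes
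$$\min_C\ \mathbb E_m\big\{(F(X_T)-C_T)^2\big\}=\frac12\,\mathbb E_m\big\{(F(X_T)-F(X_0))^2\big\},$$
where $C$ ranges over nonnegative, nondecreasing adapted processes. The best monotone follower of a symmetric target makes exactly half the error of one that stays at the target's initial position.

### 4.2. The effect of uncertainty

In this subsection $m$ is a probability and $F\in\mathcal B\cap L^2(m)$. Let $\mathcal E$ be the Dirichlet form of $X$ (see [18]). We write $\mathcal E(w)=\mathcal E(w,w)$, with the value $+\infty$ off the domain. The form $\mathcal Q(v,w):=\langle v,w\rangle+\mathcal E(v,w)/r$ satisfies $\mathcal Q(Uh,w)=\langle h,w\rangle$ for $h\in L^2(m)$ and $w$ in the domain. Under Assumption 3.6, $\mathcal E$ is the closure of $\frac12\int\nabla w\cdot a\nabla w\,dm$ on $C_c^\infty$.

The next formula determines the whole law of $\Lambda$ under $\mathbb P_m$, and hence that of the optimal capacity.

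**Proposition 4.3.** *For every $k\ge0$,*

$$
\mathbb E_m\big\{((k-\Lambda)^+)^2\big\}=\max_{w\ge0}\big\{2\langle k-F,w\rangle-\mathcal Q(w)\big\},\tag{4.5}
$$

*and $w_k$ is the only maximizer.*

*Proof.* Take $g$ from Lemma 3.1, with $q=2$. For $w\ge0$ in the domain,
$$2\langle k-F,w\rangle-\mathcal Q(w)=\mathcal Q(w_k)-\mathcal Q(w-w_k)-2\langle g,w\rangle .$$
Since $g\ge0$ and $\langle g,w_k\rangle=0$, the only maximizer is $w_k$. By (3.4), the maximum is
$$\mathcal Q(w_k)=\langle k-F,w_k\rangle=\mathbb E_m\{(k-F(X_0))(k-\Lambda)^+\}.$$
By (3.7), we may replace $F(X_0)$ by $\Lambda$. $\square$

Consider two models $(X^i,m_i,F_i)$, $i=1,2$, of the present kind. We say that model 2 is *more mixed* than model 1 if there is a Borel map $\theta:\mathcal X_1\to\mathcal X_2$ such that

$$
m_2=m_1\circ\theta^{-1},\qquad F_2\circ\theta=\mathbb E_{m_1}\{F_1\,|\,\theta\},\qquad\mathcal E_1(w\circ\theta)\le\mathcal E_2(w)\ \text{ for all }w\in L^2(m_2).\tag{4.6}
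$$

When $\theta$ is the identity, we call model 2 *more volatile*. For diffusions this means $a_1\le a_2$ with the same density $\rho$. The drift changes with $a$, so the more volatile shock is also less persistent. Since $m$ is fixed, a firm that could resell its capital would have the same mean value in both models. Any difference is therefore caused by irreversibility.

**Theorem 4.4.** *Let model 2 be more mixed than model 1, and let $\phi\in C^1[0,\infty)$ be convex.*

1. *If $\phi'$ is concave, then $\mathbb E_{m_2}\phi(\Lambda_2)\le\mathbb E_{m_1}\phi(\Lambda_1)$.*
2. *If $\phi'$ is convex and present values agree, that is, $U_1F_1=(U_2F_2)\circ\theta$ a.e., then $\mathbb E_{m_2}\phi(\Lambda_2)\ge\mathbb E_{m_1}\phi(\Lambda_1)$.*
3. *For $\phi(l)=l^p$ with $p\neq2$ and finite expectations, these inequalities are strict unless $\Gamma_1=\Gamma_2\circ\theta$ a.e.*

*In particular, if $\beta\le1/2$, more volatility never raises $\int V\,dm$ or $\mathbb E_m\nu^*_T$. There are two three-state chains for which more volatility strictly raises both, for every $\beta>1/2$.*

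*Proof.* Let $J_i(k)$ denote (4.5) in model $i$. By (4.6), the function $w_{2,k}\circ\theta$ is a competitor in model 1 with value at least $J_2(k)$. Hence

$$
J_2(k)\le J_1(k),\quad\text{with equality only if }w_{1,k}=w_{2,k}\circ\theta\ \text{a.e.}\tag{4.7}
$$

Also, $\Lambda_1$ and $\Lambda_2$ have the same mean $\int F_1\,dm_1$, by (3.4).

In case 1, there is a measure $\alpha\ge0$ on $(0,\infty]$ with $\phi'(l)=\phi'(0)+\int(l\wedge k)\,\alpha(dk)$. So $\phi$ is an affine function plus a mixture of the nonnegative functions
$$\chi_k(l):=\int_0^l(s\wedge k)\,ds=\tfrac12((k-l)^+)^2+kl-\tfrac12k^2,$$
where $\chi_\infty$ is their increasing limit. The claim follows from (4.7).

In case 2, (3.8) and (4.6) give
$$\mathbb E_{m_1}\Lambda_1^2=\langle F_1,U_1F_1\rangle=\langle F_2,U_2F_2\rangle=\mathbb E_{m_2}\Lambda_2^2 .$$
Now $\phi$ is an affine function plus a mixture, over $k\ge0$, of the functions
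$$((l-k)^+)^2=(l-k)^2-((k-l)^+)^2 .$$
The claim again follows from (4.7).

For $\phi(l)=l^p$ with $p\ne2$, the mixing measure has a strictly positive density on $(0,\infty)$. Equality then forces $J_1(k)=J_2(k)$ for a.e. $k$. By (4.7), $\{\Gamma_1\ge k\}=\{\Gamma_2\circ\theta\ge k\}$ up to null sets, for a countable dense set of $k$. This proves part 3.

The statement for $\beta\le1/2$ follows from part 1 and (4.1). For the last statement, let $\mathcal X=\{0,1,4\}$, let $m$ be uniform, and let $F(x)=x$. In model 1, the chain jumps between $0$ and $4$ at rate $r/2$ and never leaves $1$. In model 2, it also jumps between $0$ and $1$ at rate $1$. In both models $UF=(1,1,3)$. However, $\Gamma_1(1)=1$, while stopping at the second jump shows that $\Gamma_2(1)<1$. Parts 2 and 3 now apply for every $p>2$. $\square$

Part 1 also says something about nonseparable profits. We have $\int_0^{\lambda_0}(l-r\lambda)^+d\lambda=\chi_{r\lambda_0}(l)/r$. So if $\pi_c(\cdot,c)\in L^2(m)$ for all $c>0$, then (3.6) shows that more volatility never raises $\int_0^{\lambda_0}\!\int V_\lambda(x,y)\,m(dx)\,d\lambda$, for any $\lambda_0$ and $y$.

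### 4.3. Reduction to one factor

Keep the hypotheses of Section 4.2, and let Assumption 3.6 hold. A modeler who observes only the present value $P:=UF$ may fit a one-dimensional diffusion $\bar X$ to it, in the manner of [20, 24]. Its invariant law, squared volatility and profit factor are
$$\bar m=m\circ P^{-1},\qquad\bar a(P)=\mathbb E_m\{\nabla P\cdot a\nabla P\,|\,P\},\qquad\bar F(P)=\mathbb E_m\{F\,|\,P\}.$$
We call the reduction *regular* if these data define a diffusion on an open interval that satisfies Assumption 3.6. In that case $\bar F\in\mathcal B$, since the Green function of $\bar X$ with respect to $\bar m$ is bounded for each starting point. Let $\bar V$ be the value function of the reduced model. When the hypotheses of [16] hold, it is explicit by (1.4) and (4.1).

**Corollary 4.5.** *If the reduction is regular, then*
$$\int\bar V\,d\bar m\le\int V\,dm\le\frac1{K_\beta}\int\bar V\,d\bar m\qquad\text{for }\beta\le\tfrac12,$$
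*and both inequalities are reversed for $\beta\ge1/2$.*

*Proof.* For $w\in C_c^\infty$, the chain rule gives $\mathcal E(w\circ P)=\bar{\mathcal E}(w)$. By closure this holds on the whole domain of $\bar{\mathcal E}$. So (4.6) holds with $\theta=P$.

The endpoints are inaccessible, so this domain contains every absolutely continuous function in $L^2(\bar m)$ of finite energy ([18], Example 1.2.2). In particular, it contains the identity. For every $w$ in the domain,
$$\bar{\mathcal Q}(\mathrm{id},w)=\mathcal Q(P,w\circ P)=\langle F,w\circ P\rangle=\int\bar Fw\,d\bar m .$$
Thus $\bar U\bar F=\mathrm{id}$, and present values agree. Theorem 4.4 now gives the inequalities without $K_\beta$.

Moreover, $\int FP^{p-1}dm=\int\bar F(\bar U\bar F)^{p-1}d\bar m$, so the two models have the same $W$. Applying (4.3) to both gives the inequalities with $K_\beta$. $\square$

## 5. Explicit results

### 5.1. Ornstein–Uhlenbeck factors

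Let $dX_t=-MX_t\,dt+\sqrt2\,dB_t$ in $\mathbb R^d$, with $M$ symmetric and positive definite. Then $m=N(0,M^{-1})$ and Assumption 3.6 holds. Let $F(x)=e^{v\cdot x}$, and put
$$\varkappa(t)=v\cdot M^{-1}e^{-tM}v,\qquad I=r\int_0^\infty e^{-rt+\varkappa(0)+\varkappa(t)}\,dt .$$

**Proposition 5.1.** *Let $\pi(x,c)=2F(x)\sqrt c$ and $r_0=r$. Alternatively, let $\pi$ be the CES profit $(F(x)+\sqrt c)^2$ and $r_0=r-1>0$. In both cases,*
$$\int V\,dm=\frac I{r\,r_0},\qquad\int\big(F-r_0\sqrt b\,\big)^2\,dm=e^{2\varkappa(0)}-I .$$

*Proof.* In both cases $\Gamma(x,c)-r=\Gamma_F(x)/\sqrt c-r_0$. Hence $r_0\sqrt b=\Gamma_F$, and (3.6) gives $V(x)=\mathbb E_x\Lambda_F^2/(rr_0)$. The process $v\cdot X$ is stationary Gaussian with covariance $\varkappa$. So $\langle F,UF\rangle=I$ and $\langle F,F\rangle=e^{2\varkappa(0)}$. Apply (3.8) and (3.11). $\square$

### 5.2. Stochastic volatility

Following the literature on uncertainty shocks [4], let demand satisfy
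$$dD_t=\sigma(Y_t)D_t\,dB_t,\qquad D_0=z>0 .$$
Note that $D$ has no drift. The process $Y$ is independent of $B$ and symmetric with respect to a probability $\mu$. We assume that $\int_0^t\sigma^2(Y_s)\,ds<\infty$ a.s. and that $X=(D,Y)$ is a Borel right process. Both hold if $Y$ is a finite chain, and in the Heston model below.

Take $\pi=z^{1-\beta}c^\beta/\beta$, so that $F(z,\xi)=z^{1/p}$. By scaling,
$$\Gamma_F(z,\xi)=z^{1/p}\gamma(\xi),\qquad UF(z,\xi)=z^{1/p}H(\xi),$$
for some function $\gamma$, where
$$H(\xi)=\mathbb E_\xi\exp\Big(-\frac{\beta(1-\beta)}2\int_0^T\sigma^2(Y_s)\,ds\Big).$$

Given $Y$, the process $D$ is a time-changed driftless geometric Brownian motion, whose speed measure is proportional to $z^{-2}dz$. The clock $\int_0^t\sigma^2(Y_s)\,ds$ is unchanged by time reversal. So $X$ is symmetric with respect to $m=z^{-2}dz\otimes\mu$; this is put–call symmetry [7]. The integrals in Theorem 4.2 diverge here, but homogeneity lets us remove the integration over $z$.

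**Proposition 5.2.** *For every $z>0$, the bounds (4.3) hold with $\int V\,dm$ replaced by $\int V(z,\xi)\,\mu(d\xi)$ and with*
$$W=\frac z{(p-1)r^p}\int H^{p-1}\,d\mu .$$
*If $\beta=1/2$ and Assumption 3.6 holds, the free-boundary $b(z,\xi)=z\gamma(\xi)^2/r^2$ satisfies*

$$
\int(1-\gamma)^2\,d\mu=1-\int H\,d\mu .\tag{5.1}
$$

*Proof.* By scaling we may take $z=1$. Write $\mathbb E$ for the expectation with initial law $\delta_1\otimes\mu$. The proof of (4.3) used symmetry only through (4.4). It is therefore enough to verify (4.4) for $\mathbb E$, with $A=\int H^{p-1}d\mu$.

Choose $\omega\ge0$ with $\int_0^\infty\omega(s)\,ds/s=1$. Starting from $z$ instead of $1$ multiplies $D$ and $\Lambda^p$ by $z$. It also multiplies $F(X_t)\Lambda^{p-1}$ by $z$. Hence, for $t\in\{0,T\}$,
$$\mathbb E_m\{F(X_t)\Lambda^{p-1}\omega(\Lambda^p)\}=\mathbb E\Big\{F(X_t)\Lambda^{p-1}\int_0^\infty\omega(z\Lambda^p)\,\frac{dz}z\Big\}=\mathbb E\{F(X_t)\Lambda^{p-1}\}.$$
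So (3.7) gives the first identity in (4.4).

For the second, apply (4.2) to $g=(UF)^{p-1}\omega(z)$. The right-hand side is $A$. On the left-hand side, substitute $k=z^{1/p}j$. This gives
$$\mathbb E\int_0^\infty e^{-r\tau_j}\big(UF(X_{\tau_j})\big)^{p-1}\Big(\int_0^\infty\omega(zD_{\tau_j})\,\frac{dz}z\Big)dj,$$
and the inner integral equals $1$.

Now let $\beta=1/2$. Since $(\sqrt z-1)^+\in L^{3/2}(m)$, formula (3.10) holds with $k=1$. Its left-hand side is
$$\mathbb E\int_0^\infty(\sqrt z\,\Lambda-1)^+z^{-2}\,dz=\mathbb E\Lambda^2=\int H\,d\mu,$$
by the first part. Its right-hand side is
$$\int\!\!\int_{\gamma^{-2}}^\infty(\sqrt z-1)\,z^{-2}\,dz\,d\mu=\int(2\gamma-\gamma^2)\,d\mu .$$
This proves (5.1). $\square$

For $\beta=1/2$, Jensen's inequality gives $\int H\,d\mu\ge r/(r+\bar\sigma^2/8)$, where $\bar\sigma^2=\int\sigma^2d\mu$. So the mean value and the mean investment are at least as large as under a constant volatility with the same mean variance.

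Finally, consider the uncorrelated Heston model. Here $\sigma^2(Y)=Y$ and
$$dY_t=\alpha(\vartheta-Y_t)\,dt+\varsigma\sqrt{Y_t}\,dB'_t,\qquad2\alpha\vartheta\ge\varsigma^2>0,$$
with $\alpha>0$. The law $\mu$ is Gamma, and Assumption 3.6 holds on $(0,\infty)^2$. Integrating the bond price formula of [9] against $\mu$ gives
$$\Psi(t):=\mathbb E_\mu e^{-\frac18\int_0^tY_s\,ds}=\left(\frac{e^{\alpha t/2}}{\cosh\frac{ht}2+\frac{\alpha^2+h^2}{2\alpha h}\sinh\frac{ht}2}\right)^{2\alpha\vartheta/\varsigma^2},\qquad h=\sqrt{\alpha^2+\varsigma^2/4}.$$
For the profit $\pi=2\sqrt{zc}$ and every $z>0$, Proposition 5.2 becomes
$$\int V(z,\xi)\,\mu(d\xi)=\frac zr\int_0^\infty e^{-rt}\Psi(t)\,dt,$$
$$\int\Big(1-r\sqrt{b(z,\xi)/z}\Big)^2\mu(d\xi)=1-r\int_0^\infty e^{-rt}\Psi(t)\,dt .$$
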